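# Can Primary Data Replace Validation Data? One Versus Two Nonzero Components in Additive Models with Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sparse additive regression with mismeasured covariates and an unspecified error law, given $m$ validation observations and $n\ge m$ primary observations. We assume a fixed number of covariates, periodic $C^r$ components, and ill-posedness of order $a>3/2$ in a wavelet sense. The response noise is independent, with a known ordinary smooth law of integer order $\gamma\ge2$.

If two components may be nonzero, the minimax sup-norm rate is $(\log m/m)^{r/(2r+2a+1)}$ for every $n$. Even unlimited noiseless primary data cannot improve it. If at most one component is nonzero and $r\le a+1/2$, the rate is

$$\Big(\frac{\log m}{N}\Big)^{\frac r{2r+2a+1}}+\Big(\frac{\log m}{m}\Big)^{\frac r{2a+1}},\qquad N=m\Big(\frac nm\Big)^{\frac2{2\gamma-1}}.$$

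For $r>a+1/2$ this formula holds until it reaches $(\log m/m)^{1/2}$, and the order $m^{-1/2}$ cannot be beaten. With at least three covariates, a similar separation holds for variable selection.

**Keywords:** additive models, component selection, measurement errors, minimax lower bounds, level sets, validation data

## 1. INTRODUCTION

Let a response follow the additive model

$$Y=f(X)+\varepsilon,\qquad f(x)=\mu+\sum_{s=1}^pf_s(x_s),\tag{1}$$

in which at most $p_0$ components are nonzero. The primary sample contains $n$ copies of $(Y,W)$, where $W$ is a surrogate for $X$. The law of $(X,W)$ is unknown and is learned from $m$ independent validation copies of $(X,W)$. Validation is usually the expensive part of a study. We ask how far a large $n$ can make up for a small $m$.

Without measurement errors, Stone (1985) showed that an additive function can be estimated at the univariate rate. Huang, Horowitz and Wei (2010) treated component selection, and Klemelä and Mammen (2010) extended Stone's principle to inverse problems with a known operator. Du, Zou and Wang (2011) gave a nonparametric regression estimator based on validation data.

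Our starting point is the two-stage group Lasso of Yin and Liu for model (1). They state the rate $n^{-r/(2r+1)}$ when $m\asymp n$. That statement needs a further condition on the strength of the surrogate. Their assumptions allow $X$ and $W$ to be independent and uniform, in which case $f_1(x)$ and $f_1(1-x)$ generate the same data. We impose polynomial ill-posedness of order $a$ and remove the restriction $m\asymp n$.

The closest minimax results concern instrumental regression. Hall and Horowitz (2005) and Chen and Reiss (2011) obtained the exponent $r/(2r+2a+1)$, and Chen and Christensen (2018) obtained its sup-norm version. In the two-sample setting, Meunier et al. (2024) and Kim et al. (2025) give first-stage sample sizes that suffice for the optimal rate in $n$. Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008) quantify the cost of a noisy operator when the data on $f$ consist of a noisy linear image. These results do not settle our question, because the primary sample reveals the whole conditional law of $f(X)$ given $W$, and not only its mean.

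Distributional information is used in unlinked regression. Carpentier and Schlüter (2016) deconvolve the response and match quantiles; see also Rigollet and Weed (2019), Balabdaoui, Doss and Durot (2021), and Durot and Mukherjee (2024). We borrow the idea of deconvolving the response. Those papers require a monotone regression function, and we do not.

We find that primary data replace validation data at an explicit polynomial exchange rate when $p_0=1$, and not at all when $p_0\ge2$. Thus Stone's principle fails in this model once $n/m\to\infty$. The main new tools are a stability inequality for level sets of arbitrary $C^r$ functions, and a family of models that share exactly the same primary-data law.

Section 2 describes the procedure, and Section 3 states the results. Section 4 specifies the first stage and the tuning. Examples and discussion follow in Sections 5 and 6. All proofs are in the Appendix.

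## 2. VARIABLE SELECTION VIA TRANSFORMED RESPONSES

Identify $[0,1)$ with the circle $\mathbb T$, let $X,W\in\mathbb T^p$, and normalize $\int f_s=0$. Fix $a>3/2$ and an integer $M\ge a+2$. Let $\{1,\psi_{jl}:j\ge0,\ 0\le l<2^j\}$ be a periodized Daubechies basis of class $C^M$ with at least $M$ vanishing moments.

Let $\Phi_J(x)$ be the vector containing $1$ and all $\psi_{jl}(x_s)$ with $j<J$ and $s\le p$. Let $D_J$ be diagonal, with corresponding entries $1$ and $2^{-ja}$. Define

$$T_J=E[\Phi_J(W)\Phi_J(X)^T],\qquad |F|_a=\sup_J\Big\|D_J\int F\Phi_J\Big\|_\infty,\qquad \zeta_m=\Big(\frac{\log m}m\Big)^{1/2}.$$

Suppose that $E\tilde\Gamma(z+\varepsilon)=\Gamma(z)$ for all $z$. With independent noise,

$$E[\tilde\Gamma(Y)\Phi_J(W)]=E[\Gamma(f(X))\Phi_J(W)].\tag{2}$$

If $\Gamma(f)$ is additive, the right side is approximately $T_J\int\Gamma(f)\Phi_J$. For $p_0\ge2$ we use only $\Gamma(z)=\tilde\Gamma(z)=z$.

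For $p_0=1$, every $\Gamma(f)$ is additive. Fix a $C^\infty$ distribution function $\Lambda$ with $\Lambda'$ supported in $[-1,1]$. For $t\ge1$, we use the smoothed steps $\Lambda_u(z)=\Lambda(t(z-u))$, with $u$ on a grid of mesh $1/(tm)$ in $[-2L-2,2L+2]$. Here $L$ is the bound in Assumption 1 below. Writing $\phi(\xi)=Ee^{i\xi\varepsilon}$ and $\hat g(\xi)=\int g(z)e^{-i\xi z}dz$, we may take

$$\tilde\Lambda_u(z)=\Lambda_u(z)+\frac1{2\pi}\int e^{i\xi(z-u)}\,\widehat{\Lambda'}(\xi/t)\,\frac{1-\phi(\xi)}{i\xi\,\phi(\xi)}\,d\xi.\tag{3}$$

Indeed, the last term evaluated at $z+\varepsilon$ has expectation $\Lambda_u(z)-E\Lambda_u(z+\varepsilon)$.

The first stage uses (2) to produce an estimate $\hat\theta_\Gamma$ of $\int\Gamma(f)\Phi_J$; see Section 4. In the second stage, set

$$d(g)=\max_\Gamma\Big\|D_J\Big(\hat\theta_\Gamma-\int\Gamma(g)\Phi_J\Big)\Big\|_\infty.$$

Among the functions in the class of Assumption 1 with $d(g)\le C_0\zeta_m$, let $\hat f$ be one with the fewest nonzero components. Put $\hat f=0$ if there is none. For measurability, the search is over a countable uniformly dense subset of each support pattern.

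## 3. SOME THEORETICAL RESULTS

We work under the following conditions.

**Assumption 1.** For an integer $r\ge1$, we have $f_s\in C^r(\mathbb T)$, $\max_{i\le r}\|f_s^{(i)}\|_\infty\le L$ and $|\mu|\le L$. At most $p_0$ components are nonzero.

**Assumption 2.** The density of $(X,W)$ lies between $1/\kappa$ and $\kappa$. For every $J$, the matrix $G_J=T_JD_J^{-1}$ is invertible, and $G_J$ and $G_J^{-1}$ have operator norm at most $\kappa$ on both $\ell^2$ and $\ell^\infty$.

**Assumption 3.** The two samples are independent, and each is i.i.d. The noise is independent of $(X,W)$, is centered, and satisfies $Ee^{c|\varepsilon|}<\infty$ for some $c>0$. It has a known positive density $\nu\in C^{\gamma-2}(\mathbb R)\cap C^\gamma(\mathbb R\setminus\{0\})$, where $\gamma\ge2$ is an integer. Moreover,

$$|\phi(\xi)|\ge c(1+|\xi|)^{-\gamma},\qquad |\nu^{(i)}(z)|\le C\nu(z)\quad(z\ne0,\ i\le\gamma).$$

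Assumption 2 is a finite-section version, in two norms, of mild ill-posedness. Its matrix condition holds, for instance, if the $G_J$ have bounded diagonals and are diagonally dominant by rows and columns with a uniform margin. Assumption 3 holds for Laplace noise with $\gamma=2$, and for a sum of $q$ i.i.d. Laplace variables with $\gamma=2q$.

The parameters $p,r,L,a,\kappa,\nu$ and the basis are fixed. Constants $c,C>0$ depend only on them, and $m$ is sufficiently large. The lower bounds require $\kappa$ to exceed a constant depending on $p,a,\gamma$ and the basis. Define

$$R_{n,m}(p_0)=\inf_{\tilde f}\sup E\|\tilde f-f\|_\infty,$$

where the supremum is over all $f$ and all laws of $(X,W)$ satisfying Assumptions 1 and 2. Put

$$\rho_m=\Big(\frac{\log m}m\Big)^{\frac r{2r+2a+1}},\qquad
\rho_{n,m}=\Big(\frac{\log m}N\Big)^{\frac r{2r+2a+1}}+\Big(\frac{\log m}m\Big)^{\frac r{2a+1}},\qquad N=m\Big(\frac nm\Big)^{\frac2{2\gamma-1}}.$$

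**Theorem 3.1.** Let Assumptions 1–3 hold with $2\le p_0\le p$. For all $n\ge m$,

$$c\rho_m\le R_{n,m}(p_0)\le C\rho_m.$$

The lower bound holds for every independent noise law, and even if the joint law of $(f(X),W)$ is revealed.

**Theorem 3.2.** Let Assumptions 1–3 hold with $p_0=1$. For all $n\ge m$,

$$c(\rho_{n,m}+m^{-1/2})\le R_{n,m}(1)\le C(\rho_{n,m}+\zeta_m).$$

The bounds in Theorem 3.2 match whenever $\rho_{n,m}\ge\zeta_m$, and hence for all $n\ge m$ if $r\le a+1/2$. Otherwise their orders differ by at most $(\log m)^{1/2}$. Both upper bounds are attained by $\hat f$.

We also prove both lower bounds in $L^2$ loss, with $\log m$ replaced by $1$. The $L^2$ rates are therefore determined up to logarithms. In all the lower-bound examples, $X$ and $W$ are each uniform on $\mathbb T^p$.

Next we consider recovery of the set of nonzero components.

**Theorem 3.3.** Let Assumptions 1–3 hold and $n\ge m$.

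(i) Suppose every nonzero component has sup norm at least $C\rho_{n,m}$ if $p_0=1$, or at least $C\rho_m$ if $p_0\ge2$. Then $\hat f$ selects exactly the nonzero components with probability at least $1-1/m$.

(ii) Let $p\ge3$ and $p_0\ge2$. Over the models whose nonzero components have sup norm at least $c\rho_m$, every selector has maximal error probability at least $1/2-o(1)$ as $m\to\infty$, uniformly in $n$.

The upper bound for one component rests on a deterministic inequality. It imposes no monotonicity and no condition on critical points. From now on, $\alpha=a+1/2$.

**Theorem 3.4.** Let $f,g\in C^r(\mathbb T)$ have $C^r$ norms at most $2L$. For $t\ge1$, put $\Omega=\sup_u|\Lambda_u(f)-\Lambda_u(g)|_a$. Then

$$\|f-g\|_\infty\le C\{(\Omega/t)^{r/(r+\alpha)}+\Omega^{r/\alpha}+\Omega\}.$$

This also holds for $t=\infty$, with $\Lambda_u(z)=1\{z>u\}$.

In particular, if $r\ge\alpha$, a function depends in a Lipschitz way on its level sets, even when they are compared in the weak norm $|\cdot|_a$.

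## 4. COMPUTATION

### 4.1. First-stage algorithm

The first stage is an iterated form of the just-identified series estimator (Horowitz, 2011). Each iteration uses fresh validation data.

**Step 1.** Put $i_*=\lceil\log m\rceil$. Take disjoint validation batches of sizes $m_0=\lfloor m/2\rfloor$ and $m_i=\lfloor m(2^{-i}+1/i_*)/4\rfloor$, $1\le i\le i_*$. Let $\hat T_i$ be the average of $\Phi_J(W)\Phi_J(X)^T$ over batch $i$.

**Step 2.** For each $\Gamma$, let $\hat y$ be the primary-sample average of $\tilde\Gamma(Y)\Phi_J(W)$.

**Step 3.** Starting from $\theta^{(i_*)}=0$, compute

$$\theta^{(i-1)}=\theta^{(i)}+\hat T_0^{-1}(\hat y-\hat T_i\theta^{(i)}),\qquad i=i_*,\dots,1.\tag{4}$$

Return $\hat\theta_\Gamma=\theta^{(0)}$, or zero if $\hat T_0$ is singular.

### 4.2. Choice of the tuning parameters

Let $J$ be the largest integer with $2^{J(2a+1)}\le c_0m/\log m$, and let

$$t=\min\{(n/m)^{1/(2\gamma-1)},\ m^r\}.$$

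The constant $c_0$ is chosen in Lemma 8.1, and $C_0=2C_1$ with $C_1$ from that lemma.

## 5. EXAMPLES

Take Laplace response noise and $a=2$, so that $N=m^{1/3}n^{2/3}$. The table gives the minimax rates, ignoring logarithms.

| Smoothness | $p_0\ge2$, any $n\ge m$ | $p_0=1$ | The rate for $p_0=1$ stops improving at |
|---|---|---|---|
| $r=2$ | $m^{-2/9}$ | $N^{-2/9}+m^{-2/5}$ | $n=m^{11/5}$ |
| $r=3$ | $m^{-3/11}$ | $N^{-3/11}+m^{-1/2}$ | $n=m^{9/4}$ |

In the second row, accuracy $\delta$ requires about $\delta^{-2}$ validation observations for one component, given enough primary data. Two components require about $\delta^{-11/3}$, whatever the size of the primary sample.

## 6. DISCUSSION

With one component, the validation data calibrate every transformation of $f(X)$, so a large primary sample can be used to locate level sets. With two components, a change in the first can be hidden by altering how the second covariate depends on the remaining variables. The conditional mean equation used by Yin and Liu is then already sufficient for the minimax rate.

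Several points remain open. We have not closed the $(\log m)^{1/2}$ gap in the nearly parametric range, and we do not claim that the selection threshold for $p_0=1$ is optimal. The upper bounds use periodicity and both norms in Assumption 2. Theorem 3.2 does not cover Gaussian or unknown response noise. Finally, our tuning uses the class constants, and we make no claim of computational efficiency.

## 7. REFERENCES

Allouche, J.-P. and Shallit, J. (1999). The ubiquitous Prouhet–Thue–Morse sequence. In *Sequences and their Applications*. Springer.

Balabdaoui, F., Doss, C. R. and Durot, C. (2021). Unlinked monotone regression. *J. Mach. Learn. Res.* 22.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Carpentier, A. and Schlüter, T. (2016). Learning relationships between data obtained independently. *AISTATS*.

Chen, X. and Christensen, T. M. (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quant. Econ.* 9.

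Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Du, L., Zou, C. and Wang, Z. (2011). Nonparametric regression function estimation for errors-in-variables models with validation data. *Statist. Sinica* 21.

Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

Efromovich, S. and Koltchinskii, V. (2001). On inverse problems with unknown operators. *IEEE Trans. Inform. Theory* 47.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge.

Hall, P. and Horowitz, J. L. (2005). Nonparametric methods for inference in the presence of instrumental variables. *Ann. Statist.* 33.

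Hoffmann, M. and Reiss, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. *Ann. Statist.* 36.

Horowitz, J. L. (2011). Applied nonparametric instrumental variables estimation. *Econometrica* 79.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* 38.

Kim, J., Meunier, D., Gretton, A., Suzuki, T. and Li, Z. (2025). Optimality and adaptivity of deep neural features for instrumental variable regression. arXiv:2501.04898.

Klemelä, J. and Mammen, E. (2010). Empirical risk minimization in inverse problems. *Ann. Statist.* 38.

Meunier, D., Li, Z., Christensen, T. and Gretton, A. (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8.

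Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yin, Z. and Liu, F. The source article, on group Lasso selection in additive models with measurement errors and validation data.

## 8. APPENDIX

### 8.1. The first-stage error

**Lemma 8.1.** If $c_0$ is small enough, there is $C_1$ such that $P\{d(f)\le C_1\zeta_m\}\ge1-1/m$ throughout the model.

*Proof.* Drop the index $J$ and put $K=2^J$. Unmarked norms are Euclidean or spectral. We have

$$\sup_x\|\Phi(x)\|^2\le CK,\qquad\|T^{-1}\|\le\kappa K^a,\qquad K^{-\alpha}\asymp\zeta_m.$$

*Truncation.* Fix $\Gamma$. The function $F=\Gamma(f)$ is bounded and additive. Put $\theta=\int F\Phi$, $\bar y=E\hat y$ and $\theta^*=T^{-1}\bar y$.

Let $\theta'$ contain the coefficients of $F$ at levels $J\le j<J'$, padded with zeros. By (2), $\bar y-T\theta$ is the limit as $J'\to\infty$ of a subvector of $G_{J'}D_{J'}\theta'$. Coefficients at level $j$ are $O(2^{-j/2})$, and $\|\theta'\|\le C$. Assumption 2 gives

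$$\|D(\theta^*-\theta)\|_\infty\le CK^{-\alpha},\qquad\|D(\theta^*-\theta)\|\le CK^{-a}.\tag{5}$$

In particular, $\|\theta^*\|\le C$.

*The matrices.* For unit vectors $v,v'$, the variable $v^T\Phi(W)\Phi(X)^Tv'$ has second moment at most $\kappa$ and is bounded by $CK$. Apply Bernstein's inequality on $1/4$-nets of the unit spheres. With probability at least $1-Ci_*e^{-K}$,

$$\|\hat T_i-T\|\le C\{(K/m_i)^{1/2}+K^2/m_i\},\qquad0\le i\le i_*.$$

Since $m_i\ge cm/\log m\ge K^3$, a small $c_0$ ensures $\|T^{-1}\|\|\hat T_i-T\|\le1/5$. Writing $H=T\hat T_0^{-1}$, we obtain

$$\|\mathrm{Id}-H\|\le\tfrac14,\qquad\|\mathrm{Id}-\hat T_0^{-1}T\|\le\tfrac14,\qquad\|\mathrm{Id}-\hat T_0^{-1}\hat T_i\|\le\tfrac12.\tag{6}$$

*The primary sample.* The integrand in (3) is at most $C|\widehat{\Lambda'}(\xi/t)|(1+|\xi|)^{\gamma-1}$ in modulus. The density $\nu$ is bounded because $\log\nu$ is Lipschitz. Direct integration and Plancherel's identity give

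$$\|\tilde\Lambda_u\|_\infty\le Ct^\gamma\le Cn/m,\qquad E[\tilde\Lambda_u(Y)^2\mid X,W]\le Ct^{2\gamma-1}\le Cn/m.$$

For any prescribed $q$ and fixed $v$, Bernstein's inequality now yields

$$|v^T(\hat y-\bar y)|\le C\|v\|\zeta_m\tag{7}$$

with probability at least $1-m^{-q}$. For $\Gamma(z)=z$, the same follows from the exponential moment of $\varepsilon$.

Applying (7) to the coordinate vectors and using (6), we get $\|\hat T_0^{-1}\hat y\|\le C+CK^\alpha\zeta_m\le C$. By (4) and (6), $\|\theta^{(i)}\|\le C$ for all $i$.

*The iteration.* Put $e_i=T(\theta^{(i)}-\theta^*)$ and $\xi_i=\hat y-\bar y-(\hat T_i-T)\theta^{(i)}$. Then $e_{i-1}=(\mathrm{Id}-H)e_i+H\xi_i$, so

$$D(\theta^{(0)}-\theta^*)=G^{-1}(\mathrm{Id}-H)^{i_*}e_{i_*}+\sum_{i=1}^{i_*}G^{-1}(\mathrm{Id}-H)^{i-1}H\xi_i.$$

The first term is $O(1/m)$. Each coordinate of the $i$th summand is $v^T\xi_i$, where $v$ depends only on batch $0$ and $\|v\|\le C4^{-i}$. Thus (7) applies conditionally on $v$. Batch $i$ is independent of $(v,\theta^{(i)})$, so another conditional application of Bernstein's inequality gives

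$$|v^T(\hat T_i-T)\theta^{(i)}|\le C\|v\|\|\theta^{(i)}\|\Big\{\Big(\frac{\log m}{m_i}\Big)^{1/2}+\frac{K\log m}{m_i}\Big\}\le C4^{-i}2^{i/2}\zeta_m,$$

outside a further event of probability $m^{-q}$. There are only polynomially many choices of $\Gamma$, $i$ and coordinate. Take $q$ large, sum over $i$, and use (5). ∎

On this event the second stage has a solution, and $\hat f$ has no more nonzero components than $f$. Furthermore,

$$|\Gamma(f)-\Gamma(\hat f)|_a\le C\zeta_m.\tag{8}$$

For the constant and the levels below $J$, this follows from the triangle inequality. At higher levels the weighted coefficients are $O(2^{-j\alpha})=O(\zeta_m)$.

When $p_0=1$, (8) extends to $\Lambda_u$ for every real $u$. Indeed, rounding $u$ to the grid changes $\Lambda_u$ by $O(1/m)$, and the difference in (8) vanishes for $|u|\ge2L+1$.

### 8.2. Proof of Theorem 3.4

Call $\varphi\in C^M(\mathbb T)$ an *$h$-bump* if it is supported in an arc of length $h\le1$ and $\|\varphi^{(i)}\|_\infty\le h^{-i}$ for $i\le M$. At a level with $2^j\le1/h$, it has $O(1)$ nonzero coefficients of size $O(h2^{j/2})$. At a higher level, it has $O(h2^j)$ coefficients of size $O(2^{-j/2}(h2^j)^{-M})$. Summing gives, for bounded $F$,

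$$\Big|\int F\varphi\Big|\le Ch^{1/2-a}|F|_a.\tag{9}$$

We use two classical inequalities (DeVore and Lorentz, 1993; Borwein and Erdélyi, 1995). On an interval of length $\ell$,

$$\|\varphi'\|_\infty\le C_q(\ell^{-1}\|\varphi\|_\infty+\ell^{q-1}\|\varphi^{(q)}\|_\infty),\qquad q\ge1.\tag{10}$$

For a polynomial $P$ of degree at most $r$ and a measurable subset $E$ of an interval $Z$, Remez's inequality states that

$$\sup_Z|P|\le(4|Z|/|E|)^r\sup_E|P|.\tag{11}$$

The next lemma uses the classical device of weighted Fekete points.

**Lemma 8.2.** Let $V$ be a compact interval and $F\in C^q(V)$. Suppose that $|F^{(q)}/\beta-1|\le1/(4q+4)$ on $V$ for a constant $\beta\ne0$. Then some polynomial $P$ of degree at most $q$ satisfies $|F-P|\le|F|/2$ on $V$.

*Proof.* For $q=0$, take $P=\beta$. Otherwise put $\varrho=|F|+\delta$ with $\delta>0$. Choose $x_1,\dots,x_q\in V$ to maximize $\prod_{i<j}|x_i-x_j|/\prod_i\varrho(x_i)$.

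By maximality, the $i$th Lagrange polynomial is bounded in modulus by $\varrho(x)/\varrho(x_i)$. Hence the interpolant $P_0$ of $F$ satisfies $|F-P_0|\le(q+1)\varrho$. Also,

$$F(x)-P_0(x)=F^{(q)}(\xi_x)\prod_i(x-x_i)/q!$$

for some $\xi_x\in V$. Put $P=P_0+\beta\prod_i(x-x_i)/q!$. Then

$$|F-P|=|1-\beta/F^{(q)}(\xi_x)|\,|F-P_0|\le\varrho/2.$$

Let $\delta\downarrow0$ along a sequence for which the polynomials converge. ∎

We now prove the theorem. Put $\Delta=\|f-g\|_\infty$, and assume $\Delta>0$. By (10), $\|(f-g)'\|_\infty\le C\Delta^{1-1/r}$. After exchanging $f$ and $g$ if necessary, $f-g\ge\Delta/2$ on an interval $I$ of length $\ell=c\Delta^{1/r}\le\min(1,\Delta^{1/r})$.

Write $\Omega_u=\Lambda_u(f)-\Lambda_u(g)$ and $\eta=\Delta+1/t$. Whenever it is nonzero, $\Omega_u(x)$ has the sign of $f(x)-g(x)$. Moreover,

$$\int\Omega_u(x)\,du=f(x)-g(x),\qquad\Omega_u(x)=0\ \text{ if }|f(x)-u|>\eta.\tag{12}$$

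Let $\varsigma=\max_I|f'|$, and let $A\ge1$ be a large constant.

**Case 1: $\varsigma\ell\le A\eta$.** Take a nonnegative $\ell$-bump $\varphi$ in $I$ with $\int\varphi\ge c\ell$. The function $u\mapsto\int\Omega_u\varphi$ has integral at least $c\ell\Delta$. It vanishes outside an interval of length $(A+2)\eta$. By (9), $\ell\Delta/\eta\le C\ell^{1/2-a}\Omega$, and so

$$\Delta^{\alpha/r}\min(1,t\Delta)\le C\Omega.\tag{13}$$

This implies the theorem in this case.

**Case 2: $\varsigma\ell>A\eta$.** Here all constants are independent of $A$. Since $\varsigma>A\ell^{r-1}$, a large $A$ forces $r\ge2$. Applying (10) to $f'$ gives $|f''|\le C\varsigma/\ell$ on $I$. Thus $\varsigma/2\le|f'|\le\varsigma$ on a subinterval $I'$ of length $\ell'=c\ell$. Let $x_*$ be its midpoint.

*Choice of scale.* Put

$$h_*=\max_{1\le i<r}|f^{(i)}(x_*)|^{1/(r-i)},$$

and let $i=d$ attain the maximum. Then $(A/2)^{1/(r-1)}\ell\le h_*\le C$. Taylor's formula gives $|f^{(i)}(x)|\le Ch_*^{r-i}$ for $1\le i\le r$ and $|x-x_*|\le h_*$.

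Let $V$ be the interval centered at $x_*$ of length $h=ch_*$. For small $c$, we have $h\le1$ and

$$|f^{(d)}(x)/f^{(d)}(x_*)-1|\le1/(4r),\qquad x\in V.$$

For large $A$, we also have $h\ge2\ell$.

*Test functions.* For $z\in V$, define

$$F_z(x)=\frac{f(x)-f(z)}{x-z}=\int_0^1f'(z+v(x-z))\,dv.$$

Lemma 8.2 applies with $q=d-1$ and $\beta=f^{(d)}(x_*)/d$. It gives a polynomial $P_z$ with $|P_z-F_z|\le|F_z|/2$ on $V$. In particular, $|P_z|\le Ch^{r-1}$ there.

Rescale a fixed smooth cutoff to obtain $0\le\chi\le1$, supported in $V$ and equal to one on its middle half. Since $P_z$ has bounded degree, $\chi P_z$ is $Ch^{r-1}$ times an $h$-bump. By (9),

$$\Big|\int\Omega_u\chi P_z\Big|\le Ch^{r-\alpha}\Omega.$$

Let $I''$ be the middle half of $I'$, and let $U=f(I'')$. For $u\in U$, choose $z\in I''$ with $f(z)=u$. On $I'$, we have $\Omega_u\ge0$, while $P_z$ has constant sign and modulus at least $\varsigma/4$.

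On $V\setminus I'$, we have $|x-z|\ge|x-x_*|/2$. Hence (12) gives $|P_z(x)|\le3\eta/|x-x_*|$ wherever $\Omega_u(x)\ne0$. Consequently,

$$Ch^{r-\alpha}\Omega\ \ge\ \frac\varsigma4\int_{I'}\Omega_u(x)\,dx-3\eta\int_{V\setminus I'}\frac{|\Omega_u(x)|}{|x-x_*|}\,dx,\qquad u\in U.\tag{14}$$

*Averaging over levels.* We integrate (14) over $U$, whose length is at most $\varsigma\ell$. For $x$ in the middle half of $I''$, the distance from $f(x)$ to $U^c$ is at least $\varsigma\ell'/16$, which exceeds $\eta$ for large $A$. By (12), the first term on the right integrates to at least $c\varsigma\ell\Delta$.

For $x\in V\setminus I'$, the integral $\int_U|\Omega_u(x)|du$ is at most $\Delta$. It vanishes outside

$$E=\{x\in V\setminus I':|f(x)-f(x_*)|\le2\varsigma\ell\}.$$

Let $E_R=E\cap\{R\le|x-x_*|\le2R\}$. We have $|P_{x_*}|\le3\varsigma\ell/R$ on $E_R$, whereas $|P_{x_*}(x_*)|\ge\varsigma/4$. Applying (11) on $[x_*-2R,x_*+2R]$ gives $|E_R|\le CR(\ell/R)^{1/r}$. Summing over $R=2^{i-1}\ell'$, $i\ge0$, we obtain

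$$\int_E\frac{dx}{|x-x_*|}\le C.$$

It follows that

$$C\varsigma\ell h^{r-\alpha}\Omega\ge c\varsigma\ell\Delta-C\eta\Delta.$$

For large $A$, this yields $\Delta\le Ch^{r-\alpha}\Omega$. If $r\ge\alpha$, use $h\le1$ to get $\Delta\le C\Omega$. If $r<\alpha$, use $h\ge\ell$ to get $\Delta\le C\Omega^{r/\alpha}$. ∎

### 8.3. Proof of the upper bounds and of Theorem 3.3(i)

We work on the event of Lemma 8.1. Its complement contributes $O(1/m)$ to the risk.

Let $p_0\ge2$. By (8), $|\mu-\hat\mu|\le C\zeta_m$ and $|f_s-\hat f_s|_a\le C\zeta_m$. Put $\Delta=\|f_s-\hat f_s\|_\infty$. Apply (9) with a nonnegative bump of length $\ell=c\Delta^{1/r}$ around a point of maximal error. This gives $\ell\Delta\le C\ell^{1/2-a}\zeta_m$, and hence $\Delta\le C\rho_m$.

Now let $p_0=1$. Our choice of $t$ gives

$$(\zeta_m/t)^{r/(r+\alpha)}+\zeta_m^{r/\alpha}\le2\rho_{n,m}.$$

This is immediate unless $t=m^r$, in which case the first term is at most the second. If $f$ and $\hat f$ are functions of the same coordinate, (8) and Theorem 3.4 prove the required bound.

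Suppose instead that $f_s\ne0$ and $\hat f$ does not depend on $x_s$. Then (8) gives $|\Lambda_u(f)-\int\Lambda_u(f)|_a\le C\zeta_m$. Put $\Delta=\max f-\min f$ and $\ell=c\Delta^{1/r}$. Let $\varphi_+$ and $\varphi_-$ be translates of a nonnegative $\ell$-bump of integral at least $c\ell$, centered at a maximum and a minimum of $f_s$. The function

$$u\longmapsto\int\Lambda_u(f)(\varphi_+-\varphi_-)$$

has integral at least $c\ell\Delta$ and vanishes outside an interval of length $\Delta+2/t$. As in (13), we conclude that

$$\|f_s\|_\infty\le\Delta\le C\rho_{n,m}.\tag{15}$$

The same bound applies to a nonzero component of $\hat f$. Integrating the constant coefficient in (8) over $u$ gives $|\mu-\hat\mu|\le C\zeta_m$. This completes the risk bound.

Finally, (15) and the componentwise bound for $p_0\ge2$ show that every component above the stated threshold is selected. Since $\hat f$ has no more nonzero components than $f$, Theorem 3.3(i) follows. ∎

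### 8.4. Proof of the lower bounds in Theorems 3.1 and 3.2

We rearrange $f_1$ on $[0,1/4)$ and compensate by changing the error law where $x_1\in\mathcal R=[1/2,3/4)$.

**Step 1: The regression functions.** For a large integer $k$, divide $\mathbb T$ into $Q=4k2^M$ cells. Write $x_{i,y}=(i+y)/Q$, $0\le y<1$, for a point of cell $i$. Group the cells into consecutive blocks of $2^M$, so that blocks $b=1,\dots,k$ cover $[0,1/4)$.

Let $\sigma_i$ be $1$ or $-1$ according as the binary digit sum of $i\bmod2^M$ is even or odd. Prouhet's identity (Allouche and Shallit, 1999) says that $\sum_{i<2^M}\sigma_iP(i)=0$ for every polynomial of degree less than $M$. Therefore the operator

$$Z_b\varphi(y)=Q^{-1}\sum_{i\in\text{block }b}\sigma_i\varphi(x_{i,y})$$

annihilates such polynomials. For $\omega\in\{0,1\}^k$, put $Z_\omega=\sum_b\omega_bZ_b$.

Fix a nonnegative $B\in C_c^\infty(0,1)$ with maximum one. Put $\delta=c_1k^{-r}$ and $e(y)=k^{-r}B(y)$. On the cells of block $b\le k$, define

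$$g_\omega(x_{i,y})=(-1)^{\omega_b}\sigma_i\delta B(y),$$

and put $g_\omega=0$ elsewhere. Let $\lambda$ be $c_1$ times a fixed smooth, mean-zero function supported in the interior of $\mathcal R$, chosen so that $\lambda(x)=c_1(x-5/8)$ for $|x-5/8|\le1/16$.

We use three families:

- (a) $f^\omega(x)=g_\omega(x_1)+\lambda(x_2)$;
- (b) $f^\omega(x)=g_\omega(x_1)+g_0(x_1-1/2)$;
- (c) $f^\omega(x)=g_\omega(x_1)+\lambda(x_1)/t$, where now $t=(n/m)^{1/(2\gamma-1)}$, provided $tk^{-r}\le1/32$.

For small $c_1\le1$, Assumption 1 holds with $p_0=2$ in (a), and with $p_0=1$ in (b) and (c).

**Step 2: The error laws.** Fix three auxiliary functions:

- a smooth density $\beta$ supported in $|x-5/8|\le1/32$;
- a cutoff $\chi\in C_c^\infty(0,1)$ equal to one on the support of $B$;
- a smooth kernel $H$ supported in $[-1/32,1/32]$, with integral one and vanishing moments of orders $1,\dots,\gamma$.

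For $F$ on $\mathbb T^p$, let $\bar F$ be its integral over all coordinates except the first. Define $SF$ on $[0,1]$, in the three cases, by

$$\begin{aligned}
\text{(a)}\quad SF(y)&=\int F(x)\beta(x_1)\{\beta(x_2-e(y))-\beta(x_2+e(y))\}\,dx,\\
\text{(b)}\quad SF(y)&=8Q^{-1}\chi(y)\sum_{\text{cells }i\subset\mathcal R}\sigma_i\bar F(x_{i,y}),\\
\text{(c)}\quad SF(y)&=\int\bar F(5/8+v)\{H(v-te(y))-H(v+te(y))\}\,dv.
\end{aligned}$$

In each case $S1=0$, and $SF$ depends only on the values of $F$ with $x_1\in\mathcal R$. The adjoint $S^*$ has $L^\infty$ operator norm at most $C\tau$, where $\tau=k^{-r}$, $1$ and $tk^{-r}$, respectively.

The kernel $\Psi(x,w)=\sum_{j,l}2^{-ja}\psi_{jl}(x)\psi_{jl}(w)$ is continuous because $a>1$. Define

$$\begin{aligned}
\pi_0(x,w)&=1+c_2\Big\{\Psi(x_1,w_1)\beta(x_2)+\sum_{s\ge2}\Psi(x_s,w_s)\Big\},\\
\pi_\omega(x,w)&=\pi_0(x,w)+c_2[S^*Z_\omega\Psi(\cdot,w_1)](x),
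\end{aligned}$$

omitting the factor $\beta(x_2)$ in (b) and (c). Choose $c_2>0$ so that $|\pi_0-1|\le1/4$.

Let $d_b(w)$ be the distance from $w\in\mathbb T$ to block $b$. Taylor's formula gives $|Z_b\psi_{jl}|\le Ck^{-1}2^{j/2}\min(1,2^j/k)^M$. Hence

$$\sup_y|Z_b\Psi(\cdot,w)(y)|\le\frac Ck\sum_{j:\,d_b(w)\le C2^{-j}}2^{j(1-a)}\min(1,2^j/k)^M\le\frac{Ck^{-a}}{(1+kd_b(w))^2}.\tag{16}$$

It follows that $\|\pi_\omega-\pi_0\|_\infty\le Ck^{-a}$. Since $S1=0$ and $\Psi$ integrates to zero in each variable, $\pi_\omega$ is a density in $[1/2,2]$ under which $X$ and $W$ are uniform. For neighboring vertices $\omega,\omega'$, (16) gives

$$\mathrm{KL}(\pi_\omega,\pi_{\omega'})\le2\|\pi_\omega-\pi_{\omega'}\|_2^2\le C\tau^2k^{-2a-1}.\tag{17}$$

**Step 3: Verification of Assumption 2.** For mean-zero $\varphi$, let $\mathcal A\varphi$ be the $L^2$ projection of $S^*Z_\omega\varphi$ onto the additive functions. It has mean zero. In (a), it is a function of $x_2$. In (b) and (c), it is a function of $x_1$ supported in $\mathcal R$.

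Let $A_J$ have row $\int(\mathcal A\psi_{jl})\Phi_J^T$ at the index of $\psi_{jl}(x_1)$, and zero rows elsewhere. Direct integration gives

$$G_J=\operatorname{diag}(1,c_2,\dots,c_2)\,(\mathrm{Id}+D_JA_JD_J^{-1}).$$

We claim that $\mathcal A$ is bounded on $L^q$ and on the Sobolev space $W^{M,q}$ for $q=1,2$, uniformly in $k$ and $\omega$. In (a) and (c), this follows from

$$\|\mathcal A\varphi\|_{C^M}\le C\|Z_\omega\varphi\|_1\le C\|\varphi\|_1.$$

In (b), $\mathcal A\varphi(x_{i,y})=8\sigma_i\chi(y)Z_\omega\varphi(y)$ on $\mathcal R$. Jensen's inequality gives $\|Z_\omega\varphi\|_q\le\|\varphi\|_q$. Subtracting a Taylor polynomial of degree $M-1$ on each block gives

$$\|(Z_\omega\varphi)^{(i)}\|_q\le Ck^{-M}\|\varphi^{(M)}\|_q,\qquad0\le i\le M.$$

Differentiating $\mathcal A\varphi$ a total of $M$ times contributes a factor $Q^M\le Ck^M$. This proves the claim.

For $q=1,2$, the norm $\|(2^{ja}\langle\varphi,\psi_{jl}\rangle)\|_{\ell^q}$ is equivalent, on mean-zero functions, to the norm of $B^{a+1/q-1/2}_{q,q}$. This Besov space is a real interpolation space between $L^q$ and $W^{M,q}$ (Giné and Nickl, 2016, Section 4.3; DeVore and Lorentz, 1993, Chapter 6). Thus $D_J^{-1}A_J^TD_J$ is uniformly bounded on $\ell^1$ and $\ell^2$. By transposition, $D_JA_JD_J^{-1}$ is uniformly bounded on $\ell^\infty$ and $\ell^2$.

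It remains to bound the inverse. In (a), $A_J^2=0$, because its nonzero rows and columns belong to different coordinates. In (b) and (c), $\mathcal A\varphi$ depends only on the restriction of $\varphi$ to $[0,1/4]$ and is supported in $\mathcal R$. The wavelet projection at resolution $J$ enlarges supports by at most $C2^{-J}$. Hence $A_J^2=0$ for all $J$ above a fixed $J_0$.

Whenever $A_J^2=0$, the inverse of $\mathrm{Id}+D_JA_JD_J^{-1}$ is $\mathrm{Id}-D_JA_JD_J^{-1}$. For $J\le J_0$, the matrices $A_J$ tend to zero as $k\to\infty$, since $\|\pi_\omega-\pi_0\|_\infty\to0$. Assumption 2 follows for a fixed $\kappa$.

**Step 4: The primary data.** For bounded $\Gamma$, put

$$d_\Gamma(y,v)=\Gamma(v+\delta B(y))-\Gamma(v-\delta B(y)).$$

Let $\bar d_\Gamma(y)=\int d_\Gamma(y,\lambda(v))\beta(v)dv$ in (a), and $\bar d_\Gamma(y)=d_\Gamma(y,0)$ otherwise.

Every block has equally many signs of each kind, so $\int\Gamma(f^\omega)dx_1$ does not depend on $\omega$. Neither does $S\Gamma(f^\omega)$. Integrating the remaining terms of $\pi_\omega$ gives

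$$E_\omega[\Gamma(f^\omega(X))\mid W=w]-E_0[\Gamma(f^0(X))\mid W=w]
=c_2\int_0^1Z_\omega\Psi(\cdot,w_1)(y)\,\{S\Gamma(f^0)(y)-\bar d_\Gamma(y)\}\,dy.\tag{18}$$

In (a), the braces vanish by a change of variable, since $\lambda$ is linear near the support of $\beta$. In (b), they vanish because $\mathcal R$ contains $Q/8$ cells of each sign. **In these two families, the law of $(f(X),W)$ does not depend on $\omega$.**

In (c), $S\Gamma(f^0)(y)=\int d_\Gamma(y,c_1v/t)H(v)dv$. Take $\Gamma=\nu(z-\cdot)$, so that (18) compares conditional densities of $Y$. The braces become $R(z-\delta B(y))-R(z+\delta B(y))$, where

$$R(z)=\int\nu(z-c_1v/t)H(v)\,dv-\nu(z).$$

Since $\log\nu$ is Lipschitz, bounded shifts change $\nu$ by bounded factors. Also, $\nu^{(\gamma-2)}$ is Lipschitz. Taylor's formula and the moment conditions on $H$ give, almost everywhere,

$$|R'(z)|\le Ct^{1-\gamma}\nu(z)\quad(|z|>1/t),\qquad|R'(z)|\le Ct^{2-\gamma}\quad(|z|\le1/t).$$

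Thus $\int R'^2/\nu\le Ct^{3-2\gamma}$. The squared $L^2(dz/\nu)$ norm of the braces is therefore at most $C\delta^2t^{3-2\gamma}$, uniformly in $y$. The conditional density of $Y$ is at least $c\nu$. By (16) and (18), the divergence between neighboring vertices for one primary observation is at most $Ct^{3-2\gamma}k^{-2r-2a-1}$.

Combine this with (17) and the identity $mt^2=nt^{3-2\gamma}=N$. The full-data divergence between neighbors is at most

$$\text{(a)}\ \ Cmk^{-2r-2a-1},\qquad\text{(b)}\ \ Cmk^{-2a-1},\qquad\text{(c)}\ \ CNk^{-2r-2a-1}.\tag{19}$$

**Step 5: Reduction to testing.** We use two standard bounds (Tsybakov, 2009, Theorems 2.5 and 2.12).

- If $k+1$ parameters are pairwise at least $2\delta$ apart and $\mathrm{KL}(P_b,P_0)\le(\log k)/16$ for $b=1,\dots,k$, the minimax risk is at least $c\delta$.
- If neighboring vertices of $\{0,1\}^k$ have divergence at most one, the minimax expected Hamming error is at least $ck$.

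Apply the first bound to $\omega=0$ and the $k$ unit vectors. In cases (a), (b) and (c), take $k$ to be the ceiling of a large constant times

$$(m/\log m)^{1/(2r+2a+1)},\qquad(m/\log m)^{1/(2a+1)},\qquad(N/\log m)^{1/(2r+2a+1)},$$

respectively. Case (a) proves the lower bound of Theorem 3.1, including its last assertion. Case (b) gives the second term of $\rho_{n,m}$.

Case (c) gives the first term, and is needed only when that term is the larger one. This condition is equivalent to $t(\log m/N)^{r/(2r+2a+1)}\le1$. It ensures $tk^{-r}\le1/32$ for a large constant in $k$.

For $L^2$ loss, note that $\|f^\omega-f^{\omega'}\|_2^2\asymp\delta^2\|\omega-\omega'\|_1/k$. Apply the second bound, replacing $\log m$ by $1$ throughout this step.

**Step 6: The term $m^{-1/2}$.** Put $\vartheta=cm^{-1/2}$, and consider

$$f^0(x)=\lambda(x_1)+\lambda(x_1+1/2),\qquad f^1(x)=\lambda(x_1)+\lambda(x_1+1/2+\vartheta).$$

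Let $\chi_1\in C_c^\infty(0,1/4)$ equal one near the support of $\lambda(\cdot+1/2)$. With $\pi_0$ as in (b), define

$$\mathcal A\varphi(x)=(\chi_1\varphi)(x-1/2)-(\chi_1\varphi)(x-1/2-\vartheta),\qquad\pi_1=\pi_0+c_2[\mathcal A\Psi(\cdot,w_1)](x_1).$$

Then $\pi_1\to\pi_0$ uniformly, and $X$ and $W$ remain uniform. The operator $\mathcal A$ has the boundedness and support properties used in Step 3, so Assumption 2 holds.

The functions $f^0$ and $f^1$ have the same distribution under Lebesgue measure. A change of variable gives $\int\Gamma(f^1)(\varphi+\mathcal A\varphi)=\int\Gamma(f^0)\varphi$. Hence the primary laws coincide. Since $a>3/2$,

$$\|\pi_1-\pi_0\|_2^2\le C\vartheta^2\sum_j2^{j(3-2a)}\le C\vartheta^2.$$

The full-data divergence is bounded, whereas $\|f^1-f^0\|_2\ge c\vartheta$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives risk at least $cm^{-1/2}$ in both norms. ∎

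### 8.5. Proof of Theorem 3.3(ii)

Use the notation of case (a). Let $h_b=-2g_0$ on block $b$ and $h_b=0$ elsewhere. Thus $g_0+h_b$ is $g_0$ with block $b$ flipped. Consider

$$f^{s,b}(x)=h_b(x_s)+\lambda(x_2),\qquad s\in\{1,3\},\quad1\le b\le k.$$

Decreasing $c_2$ if necessary, define

$$\bar\pi=1+c_2\sum_{s\in\{1,3\}}\Psi(x_s,w_s)\,\beta(x_{4-s})\,\beta(x_2-g_0(x_s)/c_1)+c_2\sum_{s\notin\{1,3\}}\Psi(x_s,w_s).$$

Let $\pi^{1,b}=\bar\pi+c_2S^*Z_b\Psi(\cdot,w_1)$. Define $\pi^{3,b}$ by exchanging coordinates $1$ and $3$.

Assumption 2 follows as in Step 3. The only additional off-diagonal operator is

$$\varphi\longmapsto\int\varphi(v)\beta(\cdot-g_0(v)/c_1)\,dv,$$

which is bounded from $L^1$ to $C^M$. The nonzero rows of $A_J$ belong to coordinates $1$ and $3$, and its nonzero columns belong to coordinate $2$. Hence $A_J^2=0$ for every $J$.

All $2k$ models give the same law of $(f(X),W)$. To see this, integrate $\Gamma(f^{1,b})$ against $\pi^{1,b}$ term by term.

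- In the term of $\bar\pi$ involving $w_1$, substitute $x_2=v+g_0(x_1)/c_1$. The regression function becomes $\lambda(v)+g_0(x_1)+h_b(x_1)$. By Step 4, the added term $c_2S^*Z_b\Psi$ cancels the effect of $h_b$ exactly.
- In the term involving $w_3$, the function $h_b(x_1)$ vanishes on the support of $\beta(x_1)$.
- The remaining terms depend on $h_b$ only through its distribution under Lebesgue measure, which is the same for all $b$.

The result is independent of $b$ and symmetric in coordinates $1$ and $3$, as required.

Only the validation sample can therefore distinguish the supports $\{1,2\}$ and $\{2,3\}$. Let $P_s=k^{-1}\sum_b(\pi^{s,b})^{\otimes m}$. By (16),

$$\Big|\int\frac{(\pi^{s,b}-\bar\pi)(\pi^{s,b'}-\bar\pi)}{\bar\pi}\Big|\le\frac{Ck^{-2r-2a-1}}{(1+|b-b'|)^2}.$$

Choose $k\asymp(m/\log m)^{1/(2r+2a+1)}$ so that $Cmk^{-2r-2a-1}\le(\log k)/4$. Splitting the pairs at $|b-b'|=\sqrt k$, we obtain

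$$1+\chi^2(P_s,\bar\pi^{\otimes m})\le k^{-2}\sum_{b,b'}k^{1/\{4(1+|b-b'|)^2\}}\le3k^{-1/4}+k^{1/(4k)}\longrightarrow1.$$

Thus the total variation distance between $P_1$ and $P_3$ tends to zero, and every selector has maximal error probability at least $1/2-o(1)$. Since $\|h_b\|_\infty=2\delta\asymp\rho_m$ and $\|\lambda\|_\infty\asymp1$, the signal condition holds. ∎
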